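# AN INTEGRAL TEST FOR THE SENSITIVITY OF BINARY PREDICTION TO NOISE

Claude

*Autonomous unpublished manuscript*

Let $U(q)$ be the least long-run error rate with which a stationary binary source can be predicted when its past is seen through a binary symmetric channel (BSC) with crossover probability $q$. Weissman and Merhav proposed this curve as a measure of the sensitivity of the source to noise. We determine how fast it can rise. Given a nondecreasing $g\ge0$, there is a stationary source, and then also an ergodic one, with $U(q)-U(0)\ge g(q)$ for all small $q$ if and only if
$$\int_0\frac{g(q)^2}{q^2\ln(1/q)}\,dq<\infty .$$
Thus $g(q)=\sqrt q\,(\ln\ln(1/q))^{-\beta}$ is attainable exactly when $\beta>1/2$. With noise measured by lost mutual information, the same test holds for every continuous family of successively degraded, distinguishable memoryless channels, and for every bounded loss whose Bayes risk function has a corner. For the BSC and the absolute loss we also find all small-noise limits of the curve under the square-root scaling, the source being allowed to vary with the scale. They are the nondecreasing functions, vanishing at zero, whose inscribed concave polygons have Dirichlet energy at most the limiting noiseless error rate.

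*AMS subject classifications.* Primary 62M20, 60G25; secondary 94A17, 60G42.

*Key words and phrases.* Prediction with noise, noise sensitivity, integral test, martingale inequality, block-Markov coding.

**1. Introduction.** Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary binary process, and let $\{Y_t\}$ be the result of passing it through a memoryless channel. The bit $X_t$ is to be predicted from $Y_1,\dots,Y_{t-1}$. Weissman and Merhav [9] identified the least asymptotic loss $U$ in this problem. Under mixing and regularity conditions, they built predictors that attain it without knowing the source. They also suggested taking the channel to be a BSC and using the curve $q\mapsto U(q)$ to compare sources that are equally predictable without noise ([9], Section 3; see [10] for individual sequences). Their paper does not say how this curve can behave.

Consider the absolute loss, for which $U$ is an error rate. A routine entropy argument, recalled in Section 3, gives
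$$U(q)-U(0)=O\big(\sqrt{q\ln(1/q)}\,\big),$$
and no bound of smaller order holds uniformly over sources. Sensitivity, however, is a property of one source across all noise levels, and this changes the answer. No stationary source satisfies even $U(q)-U(0)\ge c\sqrt q$ for all small $q$, with $c>0$. The boundary lies at $\sqrt{q/\ln\ln(1/q)}$.

The main result is an integral test that locates this boundary exactly. Take a family of successively degraded, distinguishable channels, indexed by the mutual information $s$ that they lose on a fair input bit. Take a bounded loss whose Bayes risk function has a corner, and a nondecreasing $G\ge 0$. Then some stationary source has $U(s)-U(0)\ge G(s)$ for all small $s$ if and only if $\int_0G(s)^2s^{-2}\,ds<\infty$. The test concerns added noise only. When noise is removed, every nondecreasing gain of order $o(\sqrt s)$ is attainable. For the BSC and the absolute loss we show further that, in the small-noise limit, the inequality behind the test is the only restriction on the shape of an increasing curve.

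The intuition is as follows. For the error rate to rise by $\gamma$ when $s$ nats per symbol are lost, a fraction of order $\gamma^2/s$ of the predictions must be near-ties, with margins of order $s/\gamma$. Different margins require different predictions, so these fractions must be summable over dyadic scales. To match this, one needs a single code that sits at its decoding threshold at many noise levels at once.

The closest earlier work known to us is that of Gossner and Tomala [5]. They characterize, by an entropy inequality, the limiting distributions of beliefs when one observer sees a process and another sees a fixed function of it. Lemma 1 below is a constraint of that kind, and we claim no novelty for comparisons between two noise levels. Cohen, Weissman and Merhav [1] use related information arguments to bound the effect of the scanning order. Small-noise expansions of the output entropy rate are known for Markov inputs [6, 7]. Gilat, Meilijson and Sacerdote [4] bound the expected local time of a martingale sharply in terms of its final variance, whereas Lemma 2 couples many time intervals. Our code is the block-Markov scheme of Cover and El Gamal [2], in the multilevel sliding-window form of Xie and Kumar [11]. Here it serves to prescribe what several observers know about the next symbol. To our knowledge, the integral test and the description of the limiting shapes are new.

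Section 2 fixes notation. Section 3 proves the limitations, and Section 4 constructs the sources that meet them.

**2. Notation conventions.** Logarithms are natural, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. The standard information inequalities used below are in [3].

ASSUMPTION 1. The loss $l(\alpha,x)$ of the prediction $\alpha$ on the outcome $x\in\{0,1\}$ takes values in $[0,B]$.

The *Bayes risk function*
$$A(p)=\inf_\alpha\{(1-p)\,l(\alpha,0)+p\,l(\alpha,1)\},\qquad 0\le p\le1,$$
is then concave and $B$-Lipschitz. It has a *corner* if it is not differentiable at some point of $(0,1)$. The absolute loss gives $A(p)=\min(p,1-p)$.

A *channel* $W$ is a pair of probability measures $W^0,W^1$ on $\mathbb R$, applied independently to each input bit. Write $W^p=(1-p)W^0+pW^1$. Let $\tau(W)\in[0,1]$ be the total variation distance between $W^0$ and $W^1$. The channel is *distinguishable* if $\tau(W)>0$. A *degraded version* of $W$ is obtained by following it with a Markov kernel.

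Let $I_W(p)$ be the mutual information between a Bernoulli$(p)$ input and its output. This function is continuous and concave, and it vanishes at $0$ and $1$. If $p$ is random and $\bar p$ is a conditional expectation of $p$, then
$$E\,I_W(\bar p)-E\,I_W(p)=E\,D(W^p\|W^{\bar p}).\tag{1}$$
Indeed, $I_W(p)+D(W^p\|W^{\bar p})$ is affine in $p$ and equals $I_W(\bar p)$ at $p=\bar p$. Pinsker's inequality and data processing give
$$2\tau(W)^2(p-\bar p)^2\le D(W^p\|W^{\bar p})\le\frac{(p-\bar p)^2}{\bar p(1-\bar p)}.\tag{2}$$

DEFINITION 1. A *noise scale* is a family $\{W_s\}_{0\le s\le b}$, $b>0$, of distinguishable channels with the following two properties. The channel $W_{s'}$ is a degraded version of $W_s$ whenever $s<s'$. Writing $I_s=I_{W_s}$, we have $I_0(1/2)-I_s(1/2)=s$.

Any degraded family along which $I_W(1/2)$ is positive, continuous and strictly decreasing can be indexed in this way. The channel $W_0$ need not be noiseless. Examples are erasure channels, additive Gaussian noise, and BSCs. For BSCs starting from crossover probability $0$, the index is $s=h(q)$.

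For $s<s'$, the function $I_s-I_{s'}$ is nonnegative. It is concave by (1) and data processing. Hence
$$2\min(p,1-p)\,(s'-s)\le I_s(p)-I_{s'}(p)\le2(s'-s).\tag{3}$$
For BSCs this function is also symmetric about $1/2$, so the right-hand side improves to $s'-s$.

For a stationary source observed through $W_s$, put
$$\pi_s=\Pr\{X_0=1\mid Y_{-\infty}^{-1}\},\qquad U(s)=E\,A(\pi_s).$$
This is the quantity $U(l,\mathbf P)$ of [9]. Under the smoothness assumptions made there, it is the least asymptotic expected loss for every stationary source ([9], Theorem 1(a),(b)).

A *block source* is a law $Q$ on $\{0,1\}^N$, for some $N$. Its loss on a channel $W$ is
$$u_Q(W)=\frac1N\sum_{t=1}^NE\,A\big(\Pr\{X_t=1\mid Y_1^{t-1}\}\big),$$
and we abbreviate $u_Q(W_s)$ to $u_Q(s)$. By Jensen's inequality, degrading the channel cannot decrease $U$ or $u_Q$.

Martingales are listed from the least informed term to the most informed one. We use Strassen's theorem [8] in the following form. If the integral of every convex function is nondecreasing along a finite sequence of finitely supported laws on $\mathbb R$, then these laws are the marginals of a martingale.

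**3. Fundamental limitations on sensitivity to noise.** Part (a) of the following theorem is the routine bound. Part (b) says that no source can stay close to it over many scales.

THEOREM 1. *Fix a noise scale and a loss satisfying Assumption 1, and let $\tau=\tau(W_b)$. Every stationary source satisfies the following.*

(a) *For $0\le s<s'\le b$, we have $0\le U(s')-U(s)\le(B/\tau)\sqrt{s'-s}$.*

(b) *We have*
$$\int_0^b\Big(\frac{U(s)-U(0)}s\Big)^2ds\le\frac{6B^2}{\tau^2}.\tag{4}$$

The proof uses two lemmas.

LEMMA 1. *Let $s_0<\dots<s_K$ be points of $[0,b]$. The variables $\pi_{s_K},\dots,\pi_{s_0}$ can be realized as a martingale such that, for any two of the levels $s<s'$,*
$$2\tau(W_s)^2\,E(\pi_s-\pi_{s'})^2\le\max_p\,\{I_s(p)-I_{s'}(p)\}.\tag{5}$$
*In particular, $E(\pi_s-\pi_{s'})^2\le(s'-s)/\tau^2$.*

PROOF. Generate each output sequence from the preceding one by applying the degrading kernel symbol by symbol. Then $\pi_{s_j}$ is also the conditional mean of $X_0$ given the past outputs at all the levels $s_j,\dots,s_K$. This is the martingale property.

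The chain rule, stationarity and martingale convergence give, for the channel $W_s$,
$$\frac1nI(X_1^n;Y_1^n)=\frac1n\sum_{t=1}^nE\,I_s\big(\Pr\{X_t=1\mid Y_1^{t-1}\}\big)\longrightarrow E\,I_s(\pi_s).$$
By data processing, $E\,I_{s'}(\pi_{s'})\le E\,I_s(\pi_s)$. Therefore
$$E\,I_s(\pi_{s'})-E\,I_s(\pi_s)\le E\,(I_s-I_{s'})(\pi_{s'}),$$
and (5) follows from (1) and (2). The last assertion follows from (3) and $\tau(W_s)\ge\tau$. □

LEMMA 2. *Let $M_K,\dots,M_0$ be a square-integrable martingale, and let $v_1\ge\dots\ge v_K\ge0$. Then*
$$\sum_{j=1}^K\Big[2v_j\big(E|M_{j-1}|-E|M_j|\big)-v_j^2\,E(M_{j-1}-M_j)^2\Big]\le E\,(1-v_K|M_K|)_+^2\le1.\tag{6}$$

PROOF. Put $\Phi_j(v)=E(1-v|M_j|)_+^2$, which is nonincreasing in $v\ge0$. The function
$$(v|x|-1)_+^2=v^2x^2-2v|x|+1-(1-v|x|)_+^2$$
is convex in $x$, so its mean at $M_{j-1}$ is at least its mean at $M_j$. Taking $v=v_j$ shows that the $j$th summand in (6) is at most $\Phi_j(v_j)-\Phi_{j-1}(v_j)$. For $j\ge2$ this is at most $\Phi_j(v_j)-\Phi_{j-1}(v_{j-1})$. The sum is therefore at most $\Phi_K(v_K)-\Phi_0(v_1)\le\Phi_K(v_K)$. □

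PROOF OF THEOREM 1. Part (a) follows from Lemma 1, since $A$ is concave and $B$-Lipschitz.

For (b), fix $c\in(0,1)$ and put $a_c(s)=E|\pi_0-c|-E|\pi_s-c|\ge0$. Let $\delta_k=b2^{-k}$, fix $m$, and set
$$y_k=\frac{a_c(\delta_k)}{\sqrt{\delta_k}},\qquad S=\sum_{k=0}^my_k^2,\qquad v(s)=\frac{\tau^2}6\sum_{k=0}^m\frac{y_k}{\sqrt{\delta_k}}\,\mathbf 1\{s\le\delta_k\}.$$
Let $s_0<s_1<\cdots$ be the points $0,\delta_m,\dots,\delta_0$. Apply Lemma 2 with $M_j=\pi_{s_j}-c$ and $v_j=v(s_j)$. We have
$$\sum_jv_j\,[a_c(s_j)-a_c(s_{j-1})]=\frac{\tau^2}6S$$
and
$$\sum_jv_j^2\,(s_j-s_{j-1})=\frac{\tau^4}{36}\sum_{k,k'}y_ky_{k'}2^{-|k-k'|/2}\le\frac{\tau^4}6S,$$
where the inequality uses $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$. Lemmas 1 and 2 now give $\tau^2S/3-\tau^2S/6\le1$. Letting $m\to\infty$,
$$\sum_{k\ge0}\frac{a_c(\delta_k)^2}{\delta_k}\le\frac6{\tau^2}.\tag{7}$$

Up to an affine function, $A(p)$ equals $-\int|p-c|\,\nu(dc)$, where $\nu=-A''/2$ is a measure on $(0,1)$ of mass at most $B$. Since $E\pi_s$ does not depend on $s$, it follows that $U(s)-U(0)=\int a_c(s)\,\nu(dc)$. Monotonicity of $U$, Minkowski's inequality and (7) yield
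$$\int_0^b\Big(\frac{U(s)-U(0)}s\Big)^2ds\le\sum_{k\ge0}\frac{(U(\delta_k)-U(0))^2}{\delta_k}\le\frac{6B^2}{\tau^2}.\qquad\square$$

**4. Sources of extreme sensitivity.** Each construction below has three steps. We choose a martingale that specifies what the observers at finitely many noise levels should believe. We place the levels so that all observers acquire information at the same rate. A code then turns the martingale into a source.

4.1. *A coding construction.* The next lemma carries out the third step.

LEMMA 3. *Let $V_1,\dots,V_K$ be distinguishable channels. Let $\eta_K,\dots,\eta_1$ be a martingale taking finitely many values in $[0,1]$, and suppose that*
$$E\,I_{V_1}(\eta_1)=\dots=E\,I_{V_K}(\eta_K)=R>0.\tag{8}$$
*For every $\zeta>0$ there is a block source $Q$ such that*
$$|u_Q(V_r)-E\,A(\eta_r)|<\zeta,\qquad r=1,\dots,K,$$
*and $u_Q(W)<E\,A(\eta_K)+\zeta$ for every channel $W$.*

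PROOF. Extend the martingale by a bit $\eta_0$ whose conditional mean, given all the other terms, is $\eta_1$. Put $Z_j=(\eta_j,\dots,\eta_K)$. We can write $Z_{j-1}=\varphi_j(Z_j,\xi_j)$, where $\xi_1,\dots,\xi_K$ are uniform on $[0,1]$ and independent of each other and of $Z_K$.

*The code.* Fix $0<\varepsilon<R$ and an integer $L>K$. The block consists of $L$ frames of length $n$, so $N=Ln$. Time $t$ is identified with a pair $(m,i)$, where $m$ is the frame and $i$ is the position in it. Let $w_1,\dots,w_L$ be independent uniform messages from a set of size $\lceil e^{n(R-\varepsilon)}\rceil$. For $m\le0$, give $w_m$ a fixed value.

The random codebook $\mathcal C$ is independent of the messages. It consists of mutually independent copies $Z_K(m,i)$ of $Z_K$ and uniform variables $\xi_j(m,i,w)$. For $j=K,\dots,1$, set
$$Z_{j-1}(m,i)=\varphi_j\big(Z_j(m,i),\,\xi_j(m,i,w_{m-j+1})\big).$$
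Write $\eta_j(t)$ for the first coordinate of $Z_j(t)$, and emit $X_t=\eta_0(t)$. Two properties are immediate:

(i) $Z_j(m,\cdot)$ is a function of $\mathcal C$ and of the messages with index at most $m-j$.

(ii) Given the messages, the $Z_0(t)$ are independent copies of $Z_0$.

*Decoding.* Fix $r$ and let $Y$ be the output of $V_r$. Let $f_p$ be the density of $V_r^p$ with respect to $V_r^0+V_r^1$. Suppose that $m\le L-r+1$ and that the messages before $w_m$ are known. By (i), $Z_j(m+j-1,\cdot)$ is then known for each $j\le r$. For a candidate $w$ and $t=(m+j-1,i)$, let $\eta^w_{j-1}(t)$ be the first coordinate of $\varphi_j(Z_j(t),\xi_j(t,w))$. Define
$$\Lambda(w)=\prod_{j=1}^r\ \prod_{t\text{ in frame }m+j-1}\frac{f_{\eta^w_{j-1}(t)}(Y_t)}{f_{\eta_j(t)}(Y_t)}.$$
By (ii), the law of large numbers and (1), the variable $n^{-1}\ln\Lambda(w_m)$ converges in probability to
$$\sum_{j=1}^r\big[E\,I_{V_r}(\eta_j)-E\,I_{V_r}(\eta_{j-1})\big]=R.$$

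For $w\ne w_m$, the variables $\xi_j(m+j-1,i,w)$ played no part in producing the $Z_j(t)$ or the outputs. Since $f_p$ is affine in $p$, the martingale property shows that $\Lambda(w)$ has conditional mean $1$. Hence some wrong candidate has $\Lambda(w)\ge e^{n(R-\varepsilon/2)}$ with probability at most $e^{-n\varepsilon/2}$.

Decode the messages successively with this threshold. Outside an event of probability $e_n\to0$, each $w_m$ with $m\le L-r+1$ is recovered from $\mathcal C$ and the first $m+r-1$ frames. By (i), there is thus an estimate $\hat\eta_t$, which is a function of $(\mathcal C,Y_1^{t-1})$ with values in the range of $\eta_r$, such that
$$\Pr\{\hat\eta_t\ne\eta_r(t)\}\le e_n.\tag{9}$$

*The observer knows almost nothing more.* Let
$$p_t=\Pr\{X_t=1\mid\mathcal C,Y_1^{t-1}\},\qquad\bar p_t=E(p_t\mid\hat\eta_t)=E(X_t\mid\hat\eta_t).$$
By (ii), $E(X_t\mid\eta_r(t))=\eta_r(t)$. So (9) gives
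$$E|\bar p_t-\hat\eta_t|=\sum_z\big|E[(X_t-z)\mathbf 1\{\hat\eta_t=z\}]\big|\le2e_n.$$
Hence $E|\bar p_t-\eta_r(t)|\le3e_n$, and $E\,I_{V_r}(\bar p_t)=R+o(1)$ uniformly in $t$. On the other hand, the chain rule and Fano's inequality give
$$\frac1N\sum_tE\,I_{V_r}(p_t)=\frac1NI(X_1^N;Y_1^N\mid\mathcal C)\ge\Big(1-\frac KL\Big)(R-\varepsilon)-o(1).$$
Subtracting and using (1) and (2),
$$\frac{2\tau(V_r)^2}N\sum_tE(p_t-\bar p_t)^2\le\varepsilon+\frac{KR}L+o(1).$$
Thus $N^{-1}\sum_tE|p_t-\eta_r(t)|$ can be made arbitrarily small, for all $r$ at once, by choosing $\varepsilon$ small, $L$ large and then $n$ large.

*Fixing the codebook.* Let $Q_{\mathcal C}$ be the law of $X_1^N$ given $\mathcal C$. Then $u_{Q_{\mathcal C}}(V_r)=E(N^{-1}\sum_tA(p_t)\mid\mathcal C)$, and so
$$E\big|u_{Q_{\mathcal C}}(V_r)-E\,A(\eta_r)\big|\le\frac BN\sum_tE|p_t-\eta_r(t)|+E\Big|\frac1N\sum_tA(\eta_r(t))-E\,A(\eta_r)\Big|.$$
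The last term tends to zero by (ii).

For $r=K$ the same bound holds when the channel on the left is replaced by one with constant output. Indeed, the posterior is then $E(p_t\mid\mathcal C)$, and $\eta_K(t)$ is a function of $\mathcal C$. This constant channel is a degraded version of every channel. We have made the expected sum of $K+1$ nonnegative errors arbitrarily small, so some codebook makes each of them less than $\zeta$. □

Countably many block sources can be combined with no further error. The proof is in the Appendix.

LEMMA 4. *For any block sources $Q_1,Q_2,\dots$ there is a stationary ergodic source such that, on every noise scale, $U(s)=\sum_{i\ge1}2^{-i}u_{Q_i}(s)$ for all $s$.*

4.2. *The integral test.* We can now state the main result.

THEOREM 2. *Fix a noise scale and a loss satisfying Assumption 1 for which $A$ has a corner. For a nondecreasing $G:(0,b]\to[0,\infty)$, the following are equivalent.*

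(a) *Some stationary source has $U(s)-U(0)\ge G(s)$ for all sufficiently small $s>0$.*

(b) *Some stationary ergodic source has this property.*

(c) $\displaystyle\int_0^bG(s)^2s^{-2}\,ds<\infty$.

Throughout this subsection, $c$ is a corner of $A$, and
$$\bar c=\min(c,1-c),\qquad\Gamma=4/\bar c^{\,2},\qquad\kappa=\tfrac12\big(A'(c-)-A'(c+)\big)>0.$$
By concavity,
$$A(c)-\tfrac12\big[A(c+x)+A(c-x)\big]\ge\kappa x,\qquad0\le x\le\bar c.\tag{10}$$
The next lemma places the noise levels.

LEMMA 5. *Let $\eta_K,\dots,\eta_1$ be a martingale with $|\eta_j-c|\le\bar c/2$ for all $j$ and $\Gamma\,E(\eta_1-\eta_K)^2\le b$. There are levels $s_1\le\dots\le s_K$ in $[0,b]$ such that (8) holds with $V_j=W_{s_j}$, and*
$$s_{j+1}-s_j\le\Gamma\,E(\eta_j-\eta_{j+1})^2.$$
*We may prescribe either $s_1=0$ or $s_K=b$.*

PROOF. All values of the martingale lie in $[\bar c/2,1-\bar c/2]$. By (3), each function $s\mapsto E\,I_s(\eta_j)$ is continuous and decreases at rate at least $\bar c$. It is positive because the channels are distinguishable. By (1) and (2),
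$$0\le E\,I_s(\eta_{j+1})-E\,I_s(\eta_j)\le(4/\bar c)\,E(\eta_j-\eta_{j+1})^2.$$
Start from the prescribed end and apply the intermediate value theorem at each step. The bounds on the steps add up to $\Gamma E(\eta_1-\eta_K)^2\le b$, so the levels stay in $[0,b]$. □

PROOF OF THEOREM 2. Clearly (b) implies (a), and (a) implies (c) by Theorem 1.

Assume (c). Let $\delta_k=b2^{-k}$ and $g_k=G(\delta_{k-1})+\delta_k^{2/3}$. Monotonicity gives
$$\frac{G(s)^2}s\le2\int_s^{2s}\frac{G(z)^2}{z^2}\,dz,\qquad 0<s\le b/2.\tag{11}$$
Hence $\sum_kg_k^2/\delta_k<\infty$. Choose $k_1<k_2<\cdots$ such that
$$\sum_{k\ge k_i}\frac{g_k^2}{\delta_k}\le\frac{\kappa^2}{2\Gamma\,4^{i+1}}.$$
For $k_i\le k<k_{i+1}$, put
$$\gamma_k=\frac{2^{i+1}g_k}\kappa,\qquad\omega_k=\frac{2\Gamma\gamma_k^2}{\delta_k},\qquad x_k=\frac{\delta_k}{2\Gamma\gamma_k}.$$
Then
$$\sum_{k_i\le k<k_{i+1}}\omega_k\le1,\qquad\omega_kx_k=\gamma_k,\qquad\Gamma\omega_kx_k^2=\delta_k/2.\tag{12}$$
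Since $\delta_k/g_k\to0$, we may take $k_1$ so large that every $x_k\le\bar c/2$.

Fix $i$. Take disjoint events $H_k$ of probabilities $\omega_k$, for $k_i\le k<k_{i+1}$, and an independent fair sign $\sigma$. The sequence
$$\eta^{(k)}=c+\sigma\sum_{k_i\le k'<k}x_{k'}\mathbf 1_{H_{k'}},\qquad k=k_i,\dots,k_{i+1},$$
moves at most once, by a symmetric jump. It is therefore a martingale in its own filtration.

Apply Lemma 5, assigning level $0$ to the last term. By (12), the level assigned to $\eta^{(k)}$ is at most $\sum_{k'\ge k}\delta_{k'}/2=\delta_k$. By (10) and (12), for $k<k_{i+1}$,
$$E\,A(\eta^{(k)})-E\,A(\eta^{(k_{i+1})})\ge\kappa\,\omega_kx_k=2^{i+1}g_k.$$
Lemma 3 with a small enough $\zeta$, together with monotonicity in the level, gives a block source $Q_i$ with
$$u_{Q_i}(\delta_k)-u_{Q_i}(0)\ge2^ig_k,\qquad k_i\le k<k_{i+1}.$$

Combine the $Q_i$ by Lemma 4. Every $u_{Q_i}$ is nondecreasing, so $U(\delta_k)-U(0)\ge g_k$ for all $k\ge k_1$. For $\delta_k\le s\le\delta_{k-1}$ this gives $U(s)-U(0)\ge g_k\ge G(s)$. □

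The next theorem shows that no such test applies when noise is removed.

THEOREM 3. *Under the hypotheses of Theorem 2 on the noise scale and the loss, let $G\ge0$ be nondecreasing with $G(s)=o(\sqrt s)$ as $s\to0$. Some stationary ergodic source has $U(b)-U(b-s)\ge G(s)$ for all sufficiently small $s>0$.*

PROOF. Let $\delta_k=b2^{-k}$ and $x_k=\sqrt{\delta_k/\Gamma}$. Since $b<\ln2$, we have $x_k\le\bar c/2$. Choose $1\le k_1<k_2<\cdots$ such that $2^{i+1}G(\delta_{k-1})\le\kappa x_k$ for $k\ge k_i$.

Fix $i$. By Strassen's theorem, there is a martingale that starts at $c$ and is then uniform on $\{c-x_k,c+x_k\}$, successively for $k=k_{i+1}-1,\dots,k_i$. Apply Lemma 5, assigning level $b$ to the first term. The term with spread $x_k$ receives a level of at least $b-\Gamma x_k^2=b-\delta_k$. By (10) and Lemma 3, there is a block source $Q_i$ with
$$u_{Q_i}(b)-u_{Q_i}(b-\delta_k)\ge\kappa x_k/2\ge2^iG(\delta_{k-1}),\qquad k_i\le k<k_{i+1}.$$
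Lemma 4 and monotonicity finish the proof as before. □

4.3. *The binary symmetric channel.* In this subsection the loss is the absolute loss, and $W_s$ is the BSC whose crossover probability $q<1/2$ satisfies $h(q)=s$. Let
$$\Delta(q)=U(h(q))-U(0)$$
be the increase in error rate caused by the noise.

COROLLARY 1. (a) *Let $g\ge0$ be nondecreasing near $0$. Some stationary source, and then also some stationary ergodic source, has $\Delta(q)\ge g(q)$ for all small $q>0$ if and only if*
$$\int_0\frac{g(q)^2}{q^2\ln(1/q)}\,dq<\infty.$$
*For $g(q)=\sqrt q\,(\ln\ln(1/q))^{-\beta}$ this holds exactly when $\beta>1/2$.*

(b) *Every stationary source satisfies*
$$\lim_{q\to0}\frac{\Delta(q)}{\sqrt{q\ln(1/q)}}=0,\qquad\liminf_{q\to0}\frac{\Delta(q)}{\sqrt{q/\ln\ln(1/q)}}=0.$$

(c) *If $g(q)=o(\sqrt{q\ln(1/q)})$, some stationary ergodic source has $\Delta(q)\ge g(q)$ along a sequence of positive $q$ tending to $0$.*

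PROOF. Part (a) is Theorem 2, because $h(q)\sim q\ln(1/q)$ and $h'(q)\sim\ln(1/q)$. In (b), the first limit follows from (4) and (11), and the second follows from (a).

For (c), choose $q_n\downarrow0$ with $g(q_n)\le2^{-n}\sqrt{s_n}$, where $s_n=h(q_n)$. Let $G=2^{-n}\sqrt{s_n}$ on $[s_n,s_{n-1})$. This function is nondecreasing, and the $n$th interval contributes at most $4^{-n}$ to the integral in Theorem 2. □

We turn to the shape of the curve among sources with the same noiseless error rate.

DEFINITION 2. The *concave energy* of a nondecreasing $f:[0,1]\to\mathbb R$ is
$$\mathcal E(f)=\sup\sum_{j=1}^K\frac{(f(t_j)-f(t_{j-1}))^2}{t_j-t_{j-1}}.$$
The supremum is over all $K$ and all $0\le t_0<\dots<t_K\le1$ for which the slopes $(f(t_j)-f(t_{j-1}))/(t_j-t_{j-1})$ are nonincreasing in $j$.

THEOREM 4. *Consider the BSC and the absolute loss. For $u\in[0,1/2]$ and $f:[0,1]\to\mathbb R$, the following are equivalent.*

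(a) *There are numbers $\delta_n\downarrow0$ and stationary sources, with curves $U_n$, such that $U_n(0)\to u$ and*
$$\frac{U_n(\delta_nt)-U_n(0)}{\sqrt{\delta_n}}\longrightarrow f(t),\qquad0\le t\le1.$$

(b) *The function $f$ is nondecreasing, $f(0)=0$, and $\mathcal E(f)\le u$.*

*When* (b) *holds, the sources can be taken ergodic and the convergence uniform.*

For continuous concave $f$, the energy condition reads $\int_0^1f'(t)^2\,dt\le u$. For convex $f$, it reads $f(t')-f(t)\le\sqrt{u(t'-t)}$ for all $t<t'$. Thus $\sqrt u\,(1-\sqrt{1-t})$ is a limiting shape, while no positive multiple of $\sqrt t$ is.

PROOF. Assume (a). Only the energy bound needs proof. Take points $t_0<\dots<t_K$ as in Definition 2, with slopes $\hat v_1\ge\dots\ge\hat v_K$. Zero slopes contribute nothing, so assume $\hat v_K>0$.

For the $n$th source put $M_j=2\pi_{\delta_nt_j}-1$ and $v_j=\hat v_j/\sqrt{\delta_n}$. Then $E|M_j|=1-2U_n(\delta_nt_j)$. A BSC has $\tau(W)=1-2q$, so (5) and the sentence following (3) give
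$$E(M_{j-1}-M_j)^2\le(2+o(1))\,\delta_n(t_j-t_{j-1}).$$
For large $n$ we have $v_K\ge1$, and then
$$E(1-v_K|M_K|)_+^2\le1-E|M_K|=2u+o(1).$$
Letting $n\to\infty$ in (6) yields
$$\sum_j\big[4\hat v_j\,(f(t_j)-f(t_{j-1}))-2\hat v_j^2\,(t_j-t_{j-1})\big]\le2u.$$
This says that $\sum_j\hat v_j^2(t_j-t_{j-1})\le u$, which proves (b).

Now assume (b). Taking $K=1$ in Definition 2 gives
$$f(t')-f(t)\le\sqrt{u(t'-t)},\qquad t<t'.\tag{13}$$
If $f\equiv0$, the i.i.d. Bernoulli$(u)$ source will do. Otherwise $u>0$. Let $t^*>0$ be the first point at which $f$ reaches $f(1)$, and fix an equally spaced grid $0=t_1<\dots<t_K=t^*$. Below, $\delta\to0$ with this grid fixed.

*The martingale.* Let $\mathcal H_j$ be the set of edges of the least concave majorant of the points $(t_i,f(t_i))$, $j\le i\le K$. An edge $e$ has a width $d_e$ and a rise $\rho_e$. The rise is positive, by the choice of $t^*$. Put $x_e=\sqrt\delta\,d_e/\rho_e$.

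Let $\lambda_j$ be the symmetric law that gives total mass $\rho_e^2/(ud_e)$ to the pair $\pm x_e$, for each $e\in\mathcal H_j$, and the remaining mass to $0$. It is a probability measure because $\mathcal E(f)\le u$. Summing over edges,
$$\int|x|\,d\lambda_j=\frac{\sqrt\delta}u\,\big(f(t^*)-f(t_j)\big),\qquad\int x^2\,d\lambda_j=\frac\delta u\,(t^*-t_j).\tag{14}$$

We claim that $\int F\,d\lambda_{j-1}\ge\int F\,d\lambda_j$ for every convex $F$. By symmetry we may assume that $F$ is even and $F(0)=0$. Then $F(x)/x$ is nonnegative and nondecreasing for $x>0$, and
$$\int F\,d\lambda_j=\frac{\sqrt\delta}u\sum_{e\in\mathcal H_j}\rho_e\,\frac{F(x_e)}{x_e}.\tag{15}$$
Passing from $\mathcal H_j$ to $\mathcal H_{j-1}$ replaces an initial string of edges, possibly empty, by one edge $e^*$ starting at $t_{j-1}$. Since $f$ is nondecreasing, $\rho_{e^*}$ is at least the total rise of the replaced edges. The new edge lies above that concave string and shares its right endpoint. Its slope is therefore at most each of their slopes, so $x_{e^*}\ge x_e$ for every replaced $e$. The claim follows from (15).

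Strassen's theorem now provides a martingale $M_K,\dots,M_1$ with marginals $\lambda_K,\dots,\lambda_1$. All its values are $O(\sqrt\delta)$. Let $\vartheta=1/\ln(1/\delta)$. On an independent event of probability $2u$, put $\eta_j=(1+M_j)/2$. On the complement, put $\eta_j=\vartheta$ for all $j$. For small $\delta$ this is a martingale with values in $[\vartheta,1-\vartheta]$. By (14) and the expansion $h((1+x)/2)=\ln2-x^2/2+O(x^4)$,
$$E\,A(\eta_j)=u+(1-2u)\vartheta-\sqrt\delta\,\big(f(t^*)-f(t_j)\big),\tag{16}$$
$$E\,h(\eta_j)-E\,h(\eta_1)=\delta t_j+O(\delta^2).\tag{17}$$

*The levels.* For $s=h(q)$ we have $I_s(p)=h(p+q-2pq)-s$. If $p\in[\vartheta,1-\vartheta]$ and $s\le2\delta$, then
$$0\le h(p+q-2pq)-h(p)\le q\ln(1/\vartheta)\le s\,\frac{\ln\ln(1/\delta)}{\ln(1/(2\delta))}.$$
Hence $E\,I_s(\eta_j)=E\,h(\eta_j)-(1+o(1))s$, uniformly for $0\le s\le2\delta$. By (17) and continuity, there are levels $s_1=0$ and $s_j=\delta(t_j+o(1))$ with $E\,I_{s_j}(\eta_j)=E\,h(\eta_1)$. This is (8).

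*The source.* Apply Lemma 3 with $\zeta=\delta$. Then apply Lemma 4 with every $Q_i$ equal to the resulting block source. By (16), the ergodic source so obtained has $U(0)\to u$. Its rescaled curve $f_\delta(t)=(U(\delta t)-U(0))/\sqrt\delta$ is nondecreasing and satisfies
$$f_\delta(s_j/\delta)=f(t_j)+o(1),\qquad0\le f_\delta\le f(t^*)+o(1).$$
The upper bound uses the last assertion of Lemma 3. Since $s_j/\delta\to t_j$, monotonicity and (13) give
$$\limsup_{\delta\to0}\ \sup_{0\le t\le1}|f_\delta(t)-f(t)|\le\sqrt{2u/(K-1)}.$$
Letting $K\to\infty$ along a diagonal sequence proves (a), with ergodic sources and uniform convergence. □

4.4. *Remarks.* The corner hypothesis cannot be omitted from Theorem 2. For the squared loss, $U(s)-U(0)=E(\pi_0-\pi_s)^2$, which is $O(s)$ by Lemma 1.

The sources constructed here are ergodic, but we do not claim that they satisfy the conditional mixing condition of [9]. Theorem 4 describes scaling limits, and it does not characterize entire curves on $0\le q<1/2$. We also leave open whether $o(\sqrt s)$ in Theorem 3 can be replaced by a positive multiple of $\sqrt s$.

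## APPENDIX

PROOF OF LEMMA 4. Let $N_i$ be the length of $Q_i$, and put $d_i=2^iN_i$. Take a random phase $\theta=(\theta_d)_{d\ge1}$, where $\theta_d$ is uniform modulo $d$ and $\theta_{d'}\equiv\theta_d\pmod d$ whenever $d$ divides $d'$. Say that time $t$ has *type* $i$ if $t+\theta\equiv2^{i-1}\pmod{2^i}$. These events are disjoint and have probabilities $2^{-i}$, so almost surely every time has exactly one type.

For each $i$, cut $\mathbb Z$ into intervals of length $d_i$, starting at the times with $t+\theta\equiv0\pmod{d_i}$. Each such interval contains $N_i$ times of type $i$. Fill them, in order, with a word drawn from $Q_i$, all draws being independent. Shifting time by one and adding $1$ to $\theta$ preserves the joint law, so the resulting process $X$ is stationary.

To prove ergodicity, let $X^{(m)}$ be obtained from $X$ by writing $0$ at all times of type greater than $m$. It is an i.i.d. concatenation of words of length $d_1\cdots d_m$ with a uniform phase, so it is ergodic. Let $|F|\le1$ depend on $k$ consecutive symbols. The centered ergodic averages of $F$ along $X$ and along $X^{(m)}$ differ by at most $4k2^{-m}$ in $L^1$. As $m$ is arbitrary, the former tend to zero in $L^1$. Thus $X$ is ergodic.

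Now let $Y$ be the output of a distinguishable channel $W$. The numbers $I(\theta_d;Y_t\mid Y_{-\infty}^{t-1})$ do not depend on $t$. Their sum over any interval is at most $\ln d$, so they vanish. Letting $d\to\infty$ through the factorials shows that $Y_0$ and $\theta$ are conditionally independent given $Y_{-\infty}^{-1}$. Since $p\mapsto W^p$ is injective,
$$\Pr\{X_0=1\mid Y_{-\infty}^{-1}\}=\Pr\{X_0=1\mid Y_{-\infty}^{-1},\theta\}.$$
Given $\theta$, only the earlier outputs of the word containing time $0$ affect the right-hand side. That word has type $i$ with probability $2^{-i}$, and the position of time $0$ in it is uniform. Applying $A$ and taking expectations gives $\sum_i2^{-i}u_{Q_i}(W)$. □
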